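# Stability of the Axiomatic Characterization of AdaBoost and the Multiplicative Weight Update Procedure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alabdulmohsin derived AdaBoost from three axioms, called additivity, objectivity and utility. The last of these is an exact identity, and it is imposed for every initial distribution. In this paper, we ask what can be boosted by re-weighting $m$ nonnegative losses if utility holds only up to a factor $K$, from a single initial distribution, and objectivity is dropped. We prove that the objective must still lie within a factor $(3K)^{O(m^2)}$ of a sum of exponential losses, however large $K$ is and whatever the dimension of the hypothesis space. The quadratic exponent is optimal, even for smooth, convex, decreasing losses. If the objective cannot be boosted with fewer losses, then the dependence on $m$ disappears: each loss is within a factor $K$ of an exponential, and each weight is within a factor $K$ of its multiplicative update, up to normalization.

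**Keywords:** Boosting · AdaBoost · Axioms · Hyers–Ulam Stability · Nonnegative Rank.

## 1 Introduction

An axiomatic characterization identifies the objects that satisfy a list of requirements exactly. It is called *stable* if an object that nearly satisfies them must be near one of those objects. Without stability, uniqueness may be an artifact of insisting on exact equalities. The first result of this kind is Hyers' theorem that a nearly additive map is near an additive one [12]. In social choice, Kalai proved a stable form of Arrow's theorem [14]. Stability can also deteriorate with dimension: a nearly convex function on $\mathbb R^d$ is near a convex one [13], but there is no bound independent of $d$ [6].

In machine learning, axioms have been given for loss aggregation in online prediction [5] and for adaptive re-weighting and combining, or arcing [4]. For the latter, Alabdulmohsin [1] showed that three axioms force the exponential loss and the multiplicative weights of AdaBoost [8]. The decisive axiom, UTILITY, says that the weighted loss handed to the base learner is proportional to the objective of the enlarged ensemble. Many other losses can be boosted in weaker senses [7, 16]. It is therefore natural to ask whether they satisfy this axiom *approximately*, perhaps after the sample has been enlarged with auxiliary examples.

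The proof in [1] does not answer this question. It isolates one example by letting the initial distribution approach a point mass, whereas an actual procedure starts from one distribution. Indeed, we will see that the conclusion of [1] can fail for a single initial distribution, even when UTILITY holds exactly.

In this paper, we show that the characterization is nevertheless stable, and we determine the order of the stability constant. Mathematically, we study the positive functions $F$ for which

$$\frac{F(u+h)}{K}\;\le\;\sum_{i=1}^m a_i(u)\,l_i(h)\;\le\;F(u+h)\qquad\text{for all }u,h, \tag{1}$$

with arbitrary nonnegative functions $a_i$ and $l_i$. Every such $F$ is within a factor $(3K)^{O(m^2)}$ of a sum of exponentials (Theorem 1). When $m$ is as small as possible, the individual losses and weights are determined up to a factor $K$ (Theorem 2). In general, a factor $K^{\Omega(m^2)}$ is unavoidable (Theorem 3).

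For $K=1$, (1) is the Levi-Civita equation, whose solutions are exponential polynomials [18]. Shulman [17] proved its stability under bounded *absolute* error. UTILITY is a statement about ratios, so it calls for *relative* error, which allows perturbations as large as $F$ itself. For $m=1$, stability under relative error follows from Hyers' theorem by taking logarithms; see also [10]. For $m>1$, the logarithm of (1) is an approximate max-plus factorization. The closest result there is due to Gaubert, Butkovič and Cuninghame-Green [9], who identified the minimal max-plus realization of a convex sequence with its decomposition into affine pieces. They assume exactness and convexity, while our main task is to *derive* convexity. We know of no earlier stability bound for (1) with $m>1$.

## 2 The Boosting Framework

### 2.1 Informal Description

A boosting procedure seeks to make an objective $F$ small. Its only means of directing the base learner is to choose weights on a fixed list of losses. The base learner, about which nothing is assumed, returns a hypothesis, and the procedure chooses new weights.

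In [1], the objective is the initially weighted sum of the listed losses. We allow more: the list may contain surrogate losses, relabeled copies of examples, or any other nonnegative functions.

### 2.2 Formal Definitions

Hypotheses range over a real vector space $\mathbb H$ of arbitrary dimension. We write $\mathcal P^m$ for the probability simplex in $\mathbb R^m$. Logarithms are natural, and $O(\cdot)$ hides only absolute constants.

**Definition 1 (Objective).** *An objective is a function $F:\mathbb H\to(0,\infty)$ that is upper semicontinuous on every line. We write $f=\log F$.*

**Definition 2 (Boosting Procedure).** *A sample is a list of functions $l_1,\dots,l_m:\mathbb H\to[0,\infty)$. At round $T\ge1$, a boosting procedure chooses $w_T\in\mathcal P^m$ as a function of $h_1,\dots,h_{T-1}$ and receives an arbitrary $h_T\in\mathbb H$.*

**Definition 3 (Exponential Loss).** *An exponential loss is a function $\exp\{\Lambda(h)+\lambda\}$, where $\Lambda:\mathbb H\to\mathbb R$ is linear and $\lambda\in\mathbb R$.*

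Relative to [1], we have added three assumptions: the losses are nonnegative, the objective is semicontinuous, and the base class is a vector space. If the base class merely contains a subspace, such as the multiples of one weak classifier, our results apply on that subspace.

## 3 Axiomatic Characterization

### 3.1 The Axioms

We keep the first axiom of [1] and relax the third.

**Axiom 1 (ADDITIVITY)** *After round $T$, the aggregated rule is $\sum_{t=1}^T h_t$.*

**Axiom 2 ($K$-UTILITY)** *For every $T\ge1$ and all $h_1,\dots,h_{T-1}$, there is $c_T>0$ such that, for every $h_T$,*
$$\frac1K\,F\Big(\sum_{t=1}^T h_t\Big)\le c_T\sum_{i=1}^m w_T(i)\,l_i(h_T)\le F\Big(\sum_{t=1}^T h_t\Big).$$

Here $K\ge1$ is fixed. The axiom ensures that a minimizer of the weighted loss is a $K$-approximate minimizer of the objective of the enlarged ensemble. For $K=1$ and $F=\sum_i w_1(i)l_i$, it is the UTILITY axiom of [1].

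Choosing a history with sum $u$ and setting $a_i(u)=c_Tw_T(i)$ gives (1). Conversely, (1) yields a procedure satisfying both axioms, namely $w_T(i)\propto a_i(\sum_{t<T}h_t)$.

**Definition 4 (Rank).** *An objective is $(m,K)$-boostable if (1) holds for some nonnegative $a_i$ and $l_i$. Its rank is the least $m$ for which it is $(m,K)$-boostable with some finite $K$, and is infinite if there is no such $m$.*

### 3.2 Proof of Non-Uniqueness

With one initial distribution, there are new solutions even for $K=1$.

**Proposition 1.** *There are three convex, decreasing, linearly independent losses on $\mathbb R$, and a procedure satisfying 1-UTILITY for $F=\sum_i w_1(i)l_i$, such that $F$ is not a sum of exponential losses.*

*Proof.* For $i=1,2,3$, put $\theta_i=2\pi i/3$ and $l_i(h)=e^{-h}(2+\cos(h-\theta_i))$. These functions are linearly independent, and differentiation shows that they are decreasing and convex. With $u=\sum_{t<T}h_t$, let $w_T(i)=(2+\cos(u+\theta_i))/6$. Then
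$$\sum_i w_T(i)\,l_i(h)=e^{-h}\big(2+\tfrac14\cos(u+h)\big)=e^uF(u+h).$$
A sum of exponential losses is log-convex, and $F$ is not. □

## 4 Implications of the Axioms

In Lemmas 1–6, $F$ is an $(m,K)$-boostable objective. This property is inherited by restrictions to subspaces. Put
$$\gamma=2\log(3K),\qquad \delta=\log(3mK),\qquad A=55\,m^2\log(3K).$$
The *share* of index $i$ at the pair $(u,h)$ is
$$q_i(u,h)=\frac{a_i(u)\,l_i(h)}{\sum_j a_j(u)\,l_j(h)}.$$
Shares sum to one. The *leader* of a pair is the first index with the largest share, and the *color* of a point $x$ is the leader of $(x/2,x/2)$. The *defect* of two pairs $(u,h)$ and $(u',h')$ is
$$\eta=f(u+h)+f(u'+h')-f(u+h')-f(u'+h).$$
Our starting point is a form of the cut-and-paste argument of communication complexity [15].

**Lemma 1.** *For every $i$, we have $q_i(u,h)\,q_i(u',h')\le K^2e^{-\eta}$. In particular:*

*(a) If $\eta\ge r\gamma$ with $r\ge1$, this product is at most $9^{-r}$.*

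*(b) If the two pairs have the same leader, then $\eta\le2\delta$.*

*(c) If $x$ and $x'$ have the same color, then $f(\frac{x+x'}2)\ge\frac{f(x)+f(x')}2-\delta$.*

*Proof.* The numerator of the product is $a_i(u)l_i(h')\cdot a_i(u')l_i(h)\le F(u+h')F(u'+h)$. Its denominator is at least $F(u+h)F(u'+h')/K^2$. This proves the inequality and (a). A leader has share at least $1/m$, which gives (b), and (c) is a special case of (b). □

The next lemma is the main step, and the source of the exponent $m^2$. We slide a supporting line over a concave bump of $f$. One factor of $m$ bounds the step needed to reach a substantially new contact point, and the other bounds the number of such points.

**Lemma 2.** *For all $x,z\in\mathbb H$ and $t\in[0,1]$,*
$$f(x+tz)\le(1-t)f(x)+tf(x+z)+A.$$

*Proof.* Let $\phi(t)=f(x+tz)-(1-t)f(x)-tf(x+z)$. It attains its maximum $M$ on $[0,1]$ at some $t^*$. Reversing the segment if necessary, assume $t^*\le1/2$. For real $s,v$, write $[s,v]$ for the pair $(x+sz,-vz)$. The defect of $[s,v]$ and $[s',v']$ is
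$$\phi(s-v)+\phi(s'-v')-\phi(s-v')-\phi(s'-v).$$
Put $\Delta=(4m+1)\gamma$, and let $n$ be any positive integer with $n\Delta<M$. We show that $n\le9m/2$. This gives $M\le(9m/2+1)\Delta\le A$.

*Step 1: supporting lines.* The function $\sigma\mapsto\max_{t\in[0,1]}(\phi(t)-\sigma t)$ is continuous and nonincreasing, and equals $M$ at $\sigma=0$. It tends to $\phi(0)=0$ as $\sigma\to\infty$, by upper semicontinuity. Hence there are slopes $\sigma_1>\dots>\sigma_n>0$ such that
$$g_j(t)=j\Delta+\sigma_jt$$
lies above $\phi$ on $[0,1]$ and touches it at some $t_j$. Since $\sigma_j>0$, we have $t_j\le t^*\le1/2$.

For $j<n$, the affine function $e_j=g_{j+1}-g_j$ is strictly decreasing, with $e_j(0)=\Delta$ and $e_j(t_{j+1})\le0$.

*Step 2: we have $e_j(t_j)\ge\gamma$.* Suppose not. Let $1\le r\le2m$ and $\theta=r/(2m)$. Bounding $\phi$ by $g_j$ at $(1-\theta)t_j$ and by $g_{j+1}$ at $(1+\theta)t_j$, we obtain
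$$\begin{aligned}2\phi(t_j)-\phi((1-\theta)t_j)-\phi((1+\theta)t_j)&\ge-e_j((1+\theta)t_j)\\&=\theta\Delta-(1+\theta)e_j(t_j)\\&\ge(2r-1)\gamma\ \ge\ r\gamma.\end{aligned}$$
Consider the pairs $P_r=[t_j+\frac{rt_j}{2m},\frac{rt_j}{2m}]$ for $r=0,\dots,2m$. By Lemma 1(a), $q_i(P_r)q_i(P_{r'})\le9^{-|r-r'|}$. If $r^*$ maximizes $q_i(P_r)$, it follows that $q_i(P_r)\le3^{-|r-r^*|}$, and so $\sum_r q_i(P_r)\le2$. Summing over $i$ gives $2m+1\le2m$, a contradiction.

In particular, $t_1<\dots<t_n$.

*Step 3: defects between contact points.* Let $j<k\le k'$. The point $t_k+t_{k'}-t_j$ lies in $[0,1]$, so
$$\phi(t_k+t_{k'}-t_j)-\phi(t_{k'})\le\sigma_{k'}(t_k-t_j)\le\sigma_k(t_k-t_j)=\phi(t_k)-g_k(t_j).$$
Moreover, $g_k(t_j)-\phi(t_j)=\sum_{r=j}^{k-1}e_r(t_j)\ge\sum_{r=j}^{k-1}e_r(t_r)$. By Step 2,
$$\phi(t_k)+\phi(t_{k'})-\phi(t_j)-\phi(t_k+t_{k'}-t_j)\ge(k-j)\gamma. \tag{2}$$

*Step 4: counting.* There is a finite nonempty set $B\subset\mathbb R$ such that $B'=B+\{t_1,\dots,t_n\}$ has at most $2|B|$ elements. Indeed, the set of $k$-term sums of the $t_j$ has at most $(k+1)^n$ elements, so it cannot double in size for every $k$.

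Form a bipartite graph on disjoint copies of $B'$ and $B$, with an edge $[v+t_j,v]$ of *level* $j$ for each $v\in B$ and $j\le n$. It has $n|B|$ edges and at most $3|B|$ vertices. Each vertex meets at most one edge of each level.

Fix $i$ and an integer $r\ge1$, and call an edge *heavy* if its share $q_i$ exceeds $3^{-r}$. Suppose the two endpoints of an edge of level $j$ meet heavy edges of levels $k,k'\ge j+r$, respectively. The defect of those two heavy edges is the left side of (2), which is at least $r\gamma$. This contradicts Lemma 1(a).

Thus every heavy edge has an endpoint at which its level is within $r-1$ of the highest heavy level. Each vertex plays this role for at most $r$ edges, so there are at most $3r|B|$ heavy edges. Since $q\le\sum_{r\ge1}2\cdot3^{-r}\,\mathbf 1\{q>3^{-r}\}$ for $q\in[0,1]$, the sum of $q_i$ over all edges is at most
$$6|B|\sum_{r\ge1}r3^{-r}=\tfrac92|B|.$$
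Summing over $i$ gives $n\le9m/2$. □

Iterating Lemma 2 over $n$ points would multiply $A$ by $\log n$. We avoid this loss by perturbing in two directions at once.

**Lemma 3.** *For $x_1,\dots,x_n\in\mathbb H$ and $p\in\mathcal P^n$,*
$$f\Big(\sum_k p_kx_k\Big)\le\sum_k p_kf(x_k)+7(A+\delta+49m\delta\log n).$$

*Proof.* Let $\psi(p)=f(\sum_k p_kx_k)-\sum_k p_kf(x_k)$ and $M=\sup\psi\ge0$. If $p_k<1$ and $p'$ is $p$ conditioned on avoiding $k$, Lemma 2 gives
$$\psi(p)\le(1-p_k)\psi(p')+A. \tag{3}$$
By induction on the size of the support, $M$ is finite. Let $\Psi=\psi-49m\delta\,\mathrm{Ent}$, where $\mathrm{Ent}$ is the Shannon entropy, and choose $p$ with $\Psi(p)>\sup\Psi-\delta$.

We claim that some $p_k$ exceeds $1/7$. Otherwise, split the indices greedily into four groups, each of mass at least $1/7$. Let $z(\alpha,\beta)\in\mathbb R^n$ assign the signed masses $\alpha,-\alpha,\beta,-\beta$ to these groups, proportionally to $p$ within each group.

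Put $R=\lfloor\sqrt m\rfloor$, and let $\alpha$ and $\beta$ range over $\{0,\frac1{7R},\dots,\frac17\}$. This gives more than $m$ vectors $z$, so two of the corresponding pairs
$$\Big(\sum_k(p_k+z_k)x_k,\ -\sum_k z_kx_k\Big)$$
have the same leader. Let $z$ now be the difference of those two vectors. Then $p\pm z\in\mathcal P^n$ and $\|z\|_1\ge2/(7\sqrt m)$. Lemma 1(b) and Pinsker's inequality give
$$\psi(p+z)+\psi(p-z)\ge2\psi(p)-2\delta,$$
$$2\,\mathrm{Ent}(p)-\mathrm{Ent}(p+z)-\mathrm{Ent}(p-z)=\mathrm{KL}(p+z\,\|\,p)+\mathrm{KL}(p-z\,\|\,p)\ge\frac4{49m}.$$
Hence $\Psi(p+z)+\Psi(p-z)\ge2\Psi(p)+2\delta>2\sup\Psi$, which is impossible.

By the claim and (3), $\psi(p)\le\frac67M+A$; this is trivial if some $p_k=1$. On the other hand, $\psi(p)\ge\Psi(p)\ge M-49m\delta\log n-\delta$. Solving for $M$ completes the proof. □

Next, we look for a small number of affine functions $g_1,\dots,g_N$ such that
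$$\max_{j\le N}g_j\ \le\ f\ \le\ \max_{j\le N}g_j+\rho. \tag{4}$$

**Lemma 4.** *Fix $N$ and $\rho$. If (4) can be achieved on every finite subset of $\mathbb H$, then it can be achieved on $\mathbb H$ with at most $N$ affine functions.*

*Proof.* Regard $(g_1,\dots,g_N)$ as a point of the compact space $\prod_{x\in\mathbb H}[-\infty,f(x)]^N$. The conditions
$$\max_j g_j(x)\ge f(x)-\rho,\qquad g_j(tx+(1-t)y)=tg_j(x)+(1-t)g_j(y)\quad(0<t<1)$$
are closed, and any finitely many of them can be satisfied. Hence all can be satisfied together. Each resulting $g_j$ is either affine or identically $-\infty$, and we discard those of the second kind. □

We need two standard sampling facts. There is an absolute constant $c_0$ such that, for any family of sets of VC dimension at most $v$, any finitely supported distribution $\pi$, and any $0<\beta<1/2$:

- *Approximations* [19]. For every $n\ge c_0v\beta^{-2}\log(1/\beta)$, some sequence of $n$ points has empirical frequency within $\beta$ of $\pi$ on every set of the family.
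- *Nets* [3, 11]. Some set of at most $c_0v\beta^{-1}\log(1/\beta)$ points of the support meets every set of the family that has mass at least $\beta$.

The combination of minimax duality with nets in the next proof follows Alon and Kleitman [2].

**Lemma 5.** *If $\dim\mathbb H\le d$, where $1\le d<\infty$, then (4) holds with $N=O(md\log(2m))$ and $\rho=O(A+m\delta\log(2d))$.*

*Proof.* Call an affine function $g\le f$ a *minorant*. Let $\varepsilon$ be the error term of Lemma 3 for $n=d+2$. By Carathéodory's theorem, the convex envelope of $f$ lies between $f-\varepsilon$ and $f$. A finite convex function has a subgradient everywhere, so every $x$ has a minorant with $g(x)\ge f(x)-\varepsilon$.

Choose an integer $r=O(\log(2md))$ such that $n=m2^r$ is large enough for approximations with $v=d+2$ and $\beta=1/(4m)$. Put $\rho=2(\varepsilon+r\delta)$, and say that $g$ *covers* $x$ if $g(x)\ge f(x)-\rho$. This is a half-space condition in $\mathbb R^{d+1}$, both on $(x,f(x))$ and on the coefficients of $g$. Both resulting set families have VC dimension at most $d+2$.

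Let $X\subset\mathbb H$ be finite, let $\pi$ be a distribution on $X$, and let $x_1,\dots,x_n$ be an approximation of $\pi$ for the sets covered by minorants. Begin with $n$ singleton clusters. Repeatedly merge two clusters of equal size whose barycenters have the same color. A cluster of size $2^r$ must appear. Otherwise, the process would end with at most $m$ clusters of each size $1,2,\dots,2^{r-1}$, which account for fewer than $n$ points.

Let $\bar x$ be the barycenter of this cluster. By Lemma 1(c) and induction, the average of $f$ over the cluster is at most $f(\bar x)+r\delta$. Choose a minorant with $g(\bar x)\ge f(\bar x)-\varepsilon$. The nonnegative function $f-g$ then has average at most $\rho/2$ on the cluster, so $g$ covers at least half of the cluster. This is a fraction $1/(2m)$ of the sequence. Therefore $g$ covers a set of $\pi$-mass at least $1/(4m)$.

Since $\pi$ was arbitrary and $X$ has finitely many subsets, the minimax theorem gives a finitely supported distribution on minorants that covers each $x\in X$ with probability at least $1/(4m)$. A net for this distribution consists of $O(md\log(2m))$ minorants that together cover $X$. Lemma 4 completes the proof. □

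It remains to remove the dimension. Call linear maps $\Lambda_1,\dots,\Lambda_k$ *reduced* if, for each $j$, there is $y_j$ with $\Lambda_j(y_j)>\Lambda_i(y_j)$ for all $i\ne j$. Every finite family can be made reduced by successive deletions that leave its maximum unchanged.

**Lemma 6.** *Let $\Phi=\max_{j\le k}\Lambda_j$ for a reduced family, and suppose that $f-\Phi$ is bounded. Then $\tau y_1,\dots,\tau y_k$ have distinct colors for all large $\tau$. In particular, $k\le m$.*

*Proof.* For $i\ne j$, no member of the family is maximal at both $y_i$ and $y_j$, so $\Phi(y_i+y_j)<\Phi(y_i)+\Phi(y_j)$. Thus $f(\tau y_i)+f(\tau y_j)-2f(\tau(y_i+y_j)/2)\to\infty$. Apply Lemma 1(c). □

We can now state the main stability theorem.

**Theorem 1.** *An objective has finite rank if and only if it is within a constant factor of a finite sum of exponential losses. More precisely, there is an absolute constant $c$ such that:*

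1. *If $F$ is $(m,K)$-boostable, then some sum $E$ of at most $cm^2\log(2m)$ exponential losses satisfies*
$$E\le F\le(3K)^{cm^2}E\quad\text{on }\mathbb H.$$
2. *If $E\le F\le CE$ for a sum $E$ of $N$ exponential losses, then $F$ is $(N,C)$-boostable by the multiplicative weight update procedure.*

*Proof.* [PROOF OF NECESSITY]: Suppose first that $\mathbb H$ is finite-dimensional. By Lemmas 5 and 6, there are $k\le m$ linear maps such that $f-\max_j\Lambda_j$ is bounded. Let $W=\bigcap_j\ker\Lambda_j$, let $U$ be a complement of $W$, and let $\Pi$ be the projection onto $U$ along $W$. Note that $\dim U\le m$.

For $z\in W$, the function $t\mapsto f(x+tz)$ is bounded. For $t\ge1$, Lemma 2 gives
$$f(x+z)\le(1-1/t)f(x)+f(x+tz)/t+A.$$
Letting $t\to\infty$ yields $f(x+z)\le f(x)+A$ for all $x\in\mathbb H$ and $z\in W$. Hence $|f-f\circ\Pi|\le A$.

Apply Lemma 5 again, this time on $U$ with $d=m$, and replace each resulting $g_j$ by $g_j\circ\Pi-A$. This gives (4) on $\mathbb H$ with
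$$N=O(m^2\log(2m)),\qquad\rho=O(A+m\delta\log(2m))=O(m^2\log(3K)).$$
These bounds do not involve the dimension. Every finite set spans a finite-dimensional subspace, so Lemma 4 extends them to arbitrary $\mathbb H$. Finally, $E=\frac1N\sum_j e^{g_j}$ satisfies $E\le F\le Ne^\rho E$.

[PROOF OF SUFFICIENCY]: Write $E=\sum_j\exp\{\Lambda_j+\lambda_j\}$. Take $l_j=e^{\Lambda_j}$, $w_1(j)\propto e^{\lambda_j}$, and
$$w_{T+1}(j)\propto w_T(j)\exp\{\Lambda_j(h_T)\}.$$
Then $\sum_j w_T(j)l_j(h_T)$ is proportional to $E(\sum_{t\le T}h_t)$, and $F/C\le E\le F$. □

**Corollary 1.** *The rank of $F$ is the least $k$ for which $f-\max_{j\le k}\Lambda_j$ is bounded for some linear maps $\Lambda_1,\dots,\Lambda_k$.*

*Proof.* If $F$ is $(m,K)$-boostable, part 1 of Theorem 1 and Lemma 6 give such a family with $k\le m$. Conversely, given such a family, $F$ is within a constant factor of $\sum_{j\le k}e^{\Lambda_j}$, and part 2 applies. □

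In particular, along every ray, an objective of finite rank either stays bounded or grows exponentially. Now take a real-valued predictor $z$ that does not vanish on the training data. Along the ray through $z$ or through $-z$, the empirical logistic, hinge and square risks tend to infinity polynomially. Hence none of them satisfies $K$-UTILITY, for any $K$ and any finite sample of nonnegative surrogate losses. Zeros of these risks cause no difficulty, because adding a constant loss turns (1) for $F$ into (1) for $F+1$.

Theorem 1 describes the objective, and through Axiom 2 it also describes every weighted loss seen by the base learner. The individual losses and weights cannot be determined in general, since one may append an arbitrary loss and never use it. They can be determined when the sample has no redundancy.

**Theorem 2.** *Suppose a procedure satisfies ADDITIVITY and $K$-UTILITY with $m$ losses, where $m$ is the rank of $F$. Then there are linear maps $\Lambda_i$ and constants $\lambda_i$ such that:*

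1. *For every $i$ and $h$,*
$$\exp\{\Lambda_i(h)+\lambda_i\}\le l_i(h)\le K\exp\{\Lambda_i(h)+\lambda_i\}.$$
2. *For every history, there are numbers $\xi_T(i)\in[1/K,K]$ such that*
$$w_T(i)\propto\xi_T(i)\,w_1(i)\prod_{t<T}\exp\{\Lambda_i(h_t)\}.$$

*Proof.* By Corollary 1, $|f-\Phi|\le D$ for some constant $D$, where $\Phi=\max_{j\le m}\Lambda_j$ and the family is reduced. By Lemma 6, we can relabel the family so that $2\tau y_j$ has color $j$ for every $j$, along some sequence $\tau\to\infty$.

Fix $u$ and $h$. For large $\tau$, the maximum defining $\Phi$ is attained by $\Lambda_j$ at $u+\tau y_j$ and at $h+\tau y_j$. So the defect of $(u,h)$ and $(\tau y_j,\tau y_j)$ is at least $(\Phi-\Lambda_j)(u+h)-4D$. Lemma 1 now gives, for all $u$ and $h$,
$$q_j(u,h)\le mK^2e^{4D}\exp\{(\Lambda_j-\Phi)(u+h)\}.$$
Applying this to each $j\ne i$, we find that
$$q_i(u+\tau y_i,h)\to1\qquad\text{as }\tau\to\infty. \tag{5}$$
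In particular, $l_i>0$. Whenever $q_i(u,h)>0$, (1) implies
$$\frac{l_i(h')}{l_i(h)}\le\frac K{q_i(u,h)}\cdot\frac{F(u+h')}{F(u+h)}.$$
Multiply these inequalities over $u=\tau y_i+r(h'-h)$ for $r=0,\dots,n-1$. The values of $F$ telescope. Letting $\tau\to\infty$ and using (5), we obtain
$$\big(l_i(h')/l_i(h)\big)^n\le K^ne^{2D}\exp\{n\Lambda_i(h'-h)\}.$$
Take $n$-th roots and let $n\to\infty$. Any two values of $l_ie^{-\Lambda_i}$ then have ratio at most $K$, which proves part 1.

For part 2, put $u=\sum_{t<T}h_t$ and $G_T=c_T\sum_j w_T(j)l_j$. Along $h=\tau y_i+ru$, with $r$ fixed and $\tau\to\infty$, part 1 gives $G_T(h)/l_i(h)\to c_Tw_T(i)$. This limit is positive because $G_T(h)\ge F(u+h)/K$. Likewise, $G_1(h)/l_i(h)\to c_1w_1(i)>0$.

By Axiom 2, $G_T(h)/G_1(h)$ is within a factor $K$ of $F(u+h)/F(h)$. Multiply over $r=0,\dots,n-1$ and take the same limits as before. It follows that $c_Tw_T(i)/(c_1w_1(i))$ is within a factor $K$ of $e^{\Lambda_i(u)}$, as required. □

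The error in the weights does not accumulate over rounds, and for $K=1$ we recover both conclusions of [1] from one initial distribution.

The factor $K$ in part 1 cannot be improved. To see this, let $m=1$ and let $F=l_1$ be a continuous increasing function on $\mathbb R$ with range $(1,K)$. Then (1) holds with $a_1(u)=1$ for $u\ge0$ and $a_1(u)=1/K$ otherwise. The only exponential losses within a bounded factor of $F$ are constants.

The rank condition holds automatically in the usual model with one freely chosen prediction per example.

**Corollary 2.** *Let $\mathbb H=\mathbb R^m$ and $l_i(h)=\varphi_i(h(i))$, where each $\varphi_i$ is positive, continuous and unbounded. If ADDITIVITY and $K$-UTILITY hold for $F=\sum_i w_1(i)l_i$, with a single $w_1$ of full support, then both conclusions of Theorem 2 hold.*

*Proof.* Let $\Phi$ be a maximum of $k$ linear maps with $f-\Phi$ bounded. Choose $y_i$, equal to plus or minus the $i$-th basis vector, such that $F(\tau y_i)$ is unbounded for $\tau\ge0$. Then $\Phi(y_i)>0$. For $i\ne j$, we have $F(\tau y_i+\tau y_j)\le F(\tau y_i)+F(\tau y_j)$, so
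$$\Phi(y_i+y_j)\le\max\{\Phi(y_i),\Phi(y_j)\}<\Phi(y_i)+\Phi(y_j).$$
Thus none of the $k$ maps attains $\Phi$ at two of the $y_i$, and $k\ge m$. By Corollary 1, the rank of $F$ is $m$. □

Finally, we show that redundant losses allow deviations of the order given in Theorem 1.

**Theorem 3.** *For every $m\ge1$ and $K>1$, there are $m$ smooth, positive, convex, decreasing, linearly independent losses on $\mathbb R$, and a procedure satisfying $K$-UTILITY for $F=\sum_i w_1(i)l_i$, with the following property. If $E\le F\le CE$ for a sum $E$ of any number of exponential losses, then*
$$C\ge\tfrac12K^{(m^2-4)/8}.$$

*Proof.* Put $\beta=\frac12\log K$ and define
$$b_i(h)=\sum_{n\equiv i\ (\mathrm{mod}\ m)}e^{-2\beta(h-n)^2},\qquad\vartheta(t)=\sum_{n\in\mathbb Z}e^{-4\beta(t-n)^2},\qquad Q(x)=\sum_{j\in\mathbb Z}e^{-\beta(x-jm)^2}.$$
Let $G(u,h)=\sum_{i=1}^m b_i(-u)b_i(h)$. The identity $2X^2+2Y^2=(X+Y)^2+(X-Y)^2$ gives
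$$G(u,h)=\sum_{j\in\mathbb Z}e^{-\beta(u+h-jm)^2}\,\vartheta\Big(\frac{h-u-jm}2\Big).$$
Let the 1-periodic function $\vartheta$ attain its maximum $\mu$ at $t_0$. The function $\log\vartheta(t)+4\beta(t-t_0)^2$ is convex and stationary at $t_0$. Considering $|t-t_0|\le1/2$, we get $\vartheta\ge\mu e^{-\beta}$. Therefore
$$\mu e^{-\beta}Q(u+h)\le G(u,h)\le\mu Q(u+h). \tag{6}$$

Set $l_i(h)=e^{-\lambda h}b_i(h)$. The $b_i$ are smooth, positive and periodic, so the $l_i$ are decreasing and convex for large $\lambda$. They are also linearly independent, because the Fourier coefficients of $\sum_i\alpha_ib_i$ are nonzero multiples of the discrete Fourier coefficients of $(\alpha_i)$.

Use the weights $w_T(i)\propto b_i(-\sum_{t<T}h_t)$. Then $F(x)\propto e^{-\lambda x}G(0,x)$. By (6), $G(u,h)/G(0,u+h)\in[e^{-\beta},e^\beta]$, so $K$-UTILITY holds.

Since $E$ is log-convex, $F(0)\le C\sqrt{F(m/2)F(-m/2)}$. Moreover,
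$$Q(\pm m/2)=2\sum_{j\ge0}e^{-\beta m^2(j+1/2)^2}\le2e^{-\beta m^2/4}Q(0).$$
Combining these two inequalities with (6) yields $C\ge\frac12e^{\beta(m^2/4-1)}$, as claimed. □

## 5 Concluding Remarks

We asked whether AdaBoost owes its axiomatic uniqueness to the exactness of the UTILITY axiom. For nonnegative losses, it does not. Under any bounded distortion, and from any single initial distribution, the boostable objectives are the sums of exponential losses up to a constant factor. For $K\ge2$ and $m\ge4$, the worst case of that factor is $K^{\Theta(m^2)}$. For a sample without redundancy, the losses and the weights themselves are determined up to a factor $K$.

These results do not conflict with the convergence of boosting algorithms for other losses, since convergence does not require UTILITY. They show that, for the logistic, hinge and square losses, no re-weighting of a finite sample of nonnegative losses can represent the objective within a constant factor at all ensembles and all step sizes.

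Two questions remain open. Corollary 1 uses at most $m$ exponentials but gives no uniform constant, while Theorem 1 gives the optimal order with $O(m^2\log(2m))$ exponentials; we do not know whether both can be achieved together. We have also not determined the optimal constant as $K\to1$, although Proposition 1 shows that it does not tend to one when $m\ge3$.
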